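\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lfp}{\mathit{Loss}^{fp}}
\newcommand{\Lpnp}{\mathit{Loss}^{pnp}}

\begin{document}

\title[A short proof of the convergence of DNN solutions]{A short proof of the convergence of Deep Neural Network solutions to the Vlasov-Poisson-Fokker-Planck system via a weighted energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35Q84, 65M15, 68T07, 82C40}
\keywords{Vlasov-Poisson-Fokker-Planck system, Poisson-Nernst-Planck system, specular reflection, neural network, error estimate}

\begin{abstract}
A neural network solver is trained on a loss function, while the quantity of interest is its distance from the solution. The main theorem of Lee, Jang and Hwang bounds this distance by the loss for the Vlasov-Poisson-Fokker-Planck (VPFP) system on an interval with specular reflection. We give a short proof that uses one energy identity, with the weight $1+\delta xv$, and the linear Gr\"onwall inequality. It needs no change of variables and no smallness of the loss, and it repairs the boundary estimate of the original argument. We also prove the companion small-loss estimate for the Poisson-Nernst-Planck (PNP) system in a few lines, without the derivative penalties that were added to the loss for that purpose.
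\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation: from a small loss to a small error}
The PNP system is the diffusion limit of the VPFP system \cite{WLL}. Lee, Jang and Hwang \cite{LJH} study this limit by training a Deep Neural Network (DNN) on each system and comparing the outputs. The comparison is informative about the equations only if a network with a small loss is close to the solution. This is the content of their convergence theorem for the VPFP system \cite[Theorem 4.6]{LJH} and of its PNP analogue \cite[Theorem 5.2]{LJH}. Our purpose is to prove these estimates as directly as possible. All theorem numbers and comments concerning \cite{LJH} refer to its arXiv version of September 2020.

\subsection{Main results, difficulties and our strategy}
Let $f$ be a solution of the VPFP system, let $f^{nn}$ be a network, and let $\epsilon$ measure the effect of truncating the velocity domain. Under the hypotheses of \cite[Theorem 4.6]{LJH}, we show in Theorem \ref{thm:vpfp} that
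\begin{equation}\label{main1}
\|f^{nn}-f\|_{L^\infty_tL^2_{x,v}}\le C\left(\sqrt{\Lfp}+\Lfp+\epsilon\right).
\end{equation}
For every solution $f\not\equiv0$, we deduce the inequality in the form stated in \cite{LJH}:
\begin{equation}\label{main2}
\|f^{nn}-f\|_{L^\infty_tL^2_{x,v}}\le C'\left(\Lfp+\epsilon\right).
\end{equation}
The constants are independent of the network and of $\epsilon$. As in the proof in \cite{LJH}, they depend on the final time and on the given solution. Example \ref{ex:small} shows that in \eqref{main2} neither this dependence nor the condition $f\not\equiv 0$ can be removed.

The difficulty lies at the wall. A network is only approximately specular, so the energy flux of the error $g=f^{nn}-f$ does not cancel there. What remains is a product of the boundary residual and the trace of $vg$, and the usual $L^2$ energy does not control this trace. The argument of \cite{LJH} first passes to a time-dependent velocity interval, by a transformation from \cite{Car}. It then discards the trace on the basis of a sign that is incorrect (see Remark \ref{rem:sign}).

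We stay in the original variables and use the energy $\int(1+\delta xv)g^2$. The weight adds $\delta v^2g^2$ to the flux, and the wall is handled by completing a square. The weight also produces a cubic term, which carries a factor $\delta$. Since $\delta$ is a free constant, we can choose it after the network is given, so that this term is harmless.

For the PNP system, the proof in \cite{LJH} adds three derivative penalties to the loss, bounds the residuals uniformly in time, and invokes a nonlinear Gr\"onwall theorem. We observe that if $y$ is the $L^2$ error, then $y^2/(1+y^2)$ satisfies a linear differential inequality. This replaces all three steps (Theorem \ref{thm:pnp}).

\subsection{The two systems and their boundary conditions}
Let $\Omega=(-1,1)$ and $T>0$, and let $h\in C(\overline\Omega)$ be the background charge. As in \cite[Section 4]{LJH}, the Knudsen number is $1$; another fixed value changes only the constants. The VPFP system for $f(t,x,v)\ge0$ and $E(t,x)$ on $[0,T]\times\Omega\times\R$ is
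\begin{equation}\label{VPFP}
\begin{gathered}
\partial_tf+v\partial_xf+E\partial_vf=\partial_v(vf+\partial_vf),\qquad
\partial_xE=\int_\R f\,dv-h,\\
f(t,\pm1,v)=f(t,\pm1,-v),\qquad E(t,\pm1)=0.
\end{gathered}
\end{equation}
The PNP system for $\rho(t,x)$ and $E(t,x)$, with the no-flux condition, is
\begin{equation}\label{PNP}
\begin{gathered}
\partial_t\rho=\partial_x(\partial_x\rho-\rho E),\qquad \partial_xE=\rho-h,\\
\partial_x\rho(t,\pm1)=0,\qquad E(t,\pm1)=0.
\end{gathered}
\end{equation}
In both cases a classical solution is taken as given.

\subsection{Earlier error estimates for neural network solutions}
Training a network on the residual of an equation was popularized by Raissi et al.\ \cite{RPK}. Mishra and Molinaro \cite{MM} formulate the general principle that a stability estimate turns a small residual into a small error. Hwang et al.\ \cite{HJJL} treat the linear kinetic Fokker-Planck equation, and \cite{LJH} extends their argument to a self-consistent field. The statements on the existence of networks with a small loss, \cite[Theorems 4.4 and 5.1]{LJH}, are also taken from \cite{HJJL}; we neither use nor reprove them. Later estimates concern the homogeneous Landau equation \cite{opPINN}, the Boltzmann equation on a torus \cite{ACHY}, and the BGK model \cite{KSCL}. We know of no other proof of the estimate for \eqref{VPFP}.

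\subsection{Weights in kinetic boundary value problems}
The idea of controlling a trace by a weight that contains $n_x\cdot v$, where $n_x$ is the outward normal, is not ours. It belongs to the trace theory of kinetic equations; see Mischler \cite{Mis}. The closest uses are those of Carrapatoso and Mischler \cite[Lemma 2.3]{CM} and of Carrapatoso et al.\ \cite[Lemma 2.1]{CGMM}. The latter paper uses the factor $1+\frac12 n_x\cdot v/\langle v\rangle^4$ for linear Fokker-Planck equations with Maxwell reflection. What we add is the use of such a weight to absorb a boundary residual, and the choice of its size according to the approximate field. No result of these papers is needed below.

\subsection{Outline of the paper}
Section \ref{sec:vpfp} (Part I) contains the proof for the VPFP system, followed by two examples that explain the form of the statement. Section \ref{sec:pnp} (Part II) treats the PNP system, and Section \ref{sec:conclusion} concludes.

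\section{Part I. On the error of DNN solutions to the VPFP system}\label{sec:vpfp}

\subsection{The loss function for the VPFP system}
Put $V=[-10,10]$ and $D=\Omega\times V$. We call a function \emph{regular} if it and its derivatives $\partial_t,\partial_x,\partial_v,\partial_v^2$ are continuous on $[0,T]\times\overline D$. This includes the class $\widehat C^{(1,1,2)}$ of \cite{LJH}. About the networks we use only that $f^{nn}$ is regular and that $E^{nn}$ and $\partial_xE^{nn}$ are continuous on $[0,T]\times\overline\Omega$. Their residuals are
\begin{align*}
r&=\partial_tf^{nn}+v\partial_xf^{nn}+E^{nn}\partial_vf^{nn}-\partial_v(vf^{nn}+\partial_vf^{nn}),\\
s&=\partial_xE^{nn}-\int_Vf^{nn}\,dv+h,\\
d&=f^{nn}(t,x,v)-f^{nn}(t,x,-v)\qquad(x=\pm1).
\end{align*}
The total loss of \cite{LJH} is\footnote{The displayed losses of \cite{LJH} omit $h$ or replace it by $1$. For both systems we use the Poisson residual with $h$, as the proofs in \cite{LJH} do.}
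\[
\Lfp=\int_0^T\ell(t)\,dt+\|(f^{nn}-f)(0)\|^2_{L^2(D)}+\|(E^{nn}-E)(0)\|_{L^2(\Omega)}^2,
\]
where
\[
\ell(t)=\|r\|_{L^2(D)}^2+\|s\|^2_{L^2(\Omega)}+\sum_{x=\pm1}\bigg(\int_{V\cap\{xv<0\}}d^2\,dv+|E^{nn}|^2\bigg).
\]

\subsection{On the error estimate for the VPFP system}
The truncation hypothesis of \cite{LJH} is that, for a small $\epsilon>0$ and all $t\in[0,T]$,
\begin{equation}\label{trunc}
\|f(t)\|_{L^1(\Omega\times(\R\setminus V))}\le\epsilon,\qquad
|\partial_v^k(f^{nn}-f)|\le\epsilon\ \text{ on }\Omega\times\partial V\quad(k=0,1).
\end{equation}
For regular $f$, the first condition and the Poisson equation imply that $E$ is bounded.

\begin{theorem}\label{thm:vpfp}
Let $(f,E)$ solve \eqref{VPFP} with $f$ regular, and let \eqref{trunc} hold with $\epsilon\le1$.
\begin{enumerate}
\item[(i)] We have
\[
\sup_{0\le t\le T}\|(f^{nn}-f)(t)\|_{L^2(D)}\le C\left(\sqrt{\Lfp}+\Lfp+\epsilon\right),
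\]
where $C$ depends only on $T$ and on upper bounds for $|E|$ and $|\partial_vf|$ on $[0,T]\times\overline D$.
\item[(ii)] If $f\not\equiv0$, then
\[
\sup_{0\le t\le T}\|(f^{nn}-f)(t)\|_{L^2(D)}\le C'\left(\Lfp+\epsilon\right),
\]
where $C'$ depends only on $T$ and on the solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $g=f^{nn}-f$, $e=E^{nn}-E$ and $a(t)=\|e(t)\|_{L^\infty(\Omega)}$, and write $\|\cdot\|$ for the norm of $L^2(D)$. The errors satisfy
\begin{gather}
\partial_tg+v\partial_xg+\partial_v\big((E^{nn}-v)g-\partial_vg\big)=r-e\,\partial_vf,\label{eq:g}\\
\partial_xe=\int_Vg\,dv-\int_{\R\setminus V}f\,dv+s.\notag
\end{gather}
We integrate the second equation from $x=-1$, where $e=E^{nn}$, and obtain
\begin{equation}\label{field}
a\le C\big(\|g\|+\sqrt\ell+\epsilon\big).
\end{equation}

Fix a constant $0<\delta\le\frac1{20}$ and put $\phi=1+\delta xv$, so that $\frac12\le\phi\le\frac32$ on $D$. Multiplying \eqref{eq:g} by $2\phi g$ gives
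\begin{multline}\label{identity}
\partial_t(\phi g^2)+\partial_x(v\phi g^2)+\partial_vQ+2\phi(\partial_vg)^2\\
=(1+\delta v^2+\delta xE^{nn})g^2+2\phi g\,(r-e\,\partial_vf),
\end{multline}
where $Q=\big(\phi(E^{nn}-v)+\delta x\big)g^2-2\phi g\,\partial_vg$. We integrate this identity over $D$.

At $x=\pm1$ we have $d=g(v)-g(-v)$, because $f$ is even in $v$ there. The function $v\,g(v)g(-v)$ is odd, so $\int_Vvg^2\,dv=\int_Vvgd\,dv$. Completing the square, and using that $d^2$ is even, we get
\begin{equation}\label{wall}
\begin{split}
\int_D\partial_x(v\phi g^2)\,dx\,dv&=\sum_{x=\pm1}\int_V\big(xvg\,d+\delta v^2g^2\big)\,dv\\
&\ge-\frac1{4\delta}\sum_{x=\pm1}\int_Vd^2\,dv\ge-\frac{\ell}{2\delta}.
\end{split}
\end{equation}
At $v=\pm10$, the conditions \eqref{trunc} and $\epsilon\le1$ give $|Q|\le C(1+a)\epsilon^2\le C(\epsilon^2+a^2)$. The integral of the right-hand side of \eqref{identity} is at most $C(1+\delta a)\|g\|^2+C(\ell+a^2)$. After bounding $a^2$ by \eqref{field}, we find that $Y=\int_D\phi g^2\,dx\,dv$ satisfies
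\begin{equation}\label{ode}
Y'\le C(1+\delta a)Y+\frac C\delta(\ell+\epsilon^2),
\end{equation}
with $C$ independent of $\delta$.

Now choose
\[
\frac1\delta=20+\int_0^Ta(t)\,dt,
\]
so that $\int_0^T(1+\delta a)\,dt\le T+1$. Put $\Lambda=\Lfp+\epsilon^2$ and $G=\sup_t\|g(t)\|$, which is finite by continuity. Gr\"onwall's inequality for \eqref{ode}, followed by \eqref{field} and Young's inequality, yields
\[
G^2\le\frac{C\Lambda}{\delta}\le C\Lambda\big(1+G+\sqrt\Lambda\big)\le\frac12G^2+C(\Lambda+\Lambda^2).
\]
Hence $G\le C(\sqrt\Lambda+\Lambda)$, which proves (i) since $\epsilon\le1$.

\smallskip
(ii) Let $\tau=\sup_t\|f(t)\|_{L^1(\Omega\times(\R\setminus V))}$, so that $\tau\le\epsilon$. If $\tau>0$, then
\[
\sqrt{\Lfp}\le\frac{\Lfp+\epsilon}{2\sqrt\tau},
\]
and (ii) follows from (i). It remains to see that $\tau=0$ forces $f\equiv0$. In that case $f=\partial_vf=0$ for $|v|\ge10$. Let $I(t)=\int_Df\cosh(\lambda v)\,dx\,dv$ with $\lambda>0$. The wall flux vanishes by parity, and $f\ge0$, so
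\[
I'=\int_Df\,\big(\lambda^2\cosh(\lambda v)+\lambda(E-v)\sinh(\lambda v)\big)\,dx\,dv\ge(\lambda^2-C\lambda)I.
\]
For $t<T$ this gives
\[
\|f(t)\|_{L^1(D)}\le I(t)\le e^{10\lambda-(\lambda^2-C\lambda)(T-t)}\|f(T)\|_{L^1(D)},
\]
and the right-hand side tends to $0$ as $\lambda\to\infty$.
\end{proof}

\begin{remark}\label{rem:sign}
In place of \eqref{wall}, the proof in \cite{LJH} uses $g(v)^2\le2g(-v)^2+2d^2$ for incoming velocities. The outgoing integral of $|v|g^2$ then has the coefficient $1-2=-1$. It is written there with the coefficient $3$ and dropped as a nonnegative term. This would lead to $G^2\le C(\Lfp+\epsilon)$ for all networks. Part (i) gives that inequality when $\Lfp\le1$, and Example \ref{ex:large} shows that it fails for large losses.
\end{remark}

\subsection{Two examples on the form of the estimate}
This subsection is not needed for any proof. We take a constant $h\ge0$ and the steady state $f=h(2\pi)^{-1/2}e^{-v^2/2}$, $E=0$. Its tail mass $\tau$ is a fixed positive multiple of $h$. Let $0\le\psi\in C_c^\infty((-1,1))$ be even and equal to $1$ on $[-\frac12,\frac12]$.

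It is enough to exhibit smooth pairs $(f^{nn},E^{nn})$ with $f^{nn}=f$ near $|v|=10$. Indeed, by \cite[Theorem 2.1]{Li}, a smooth function is the uniform limit on any compact set, together with its derivatives of order at most two, of $\tanh$ networks with one hidden layer. Along such a sequence the loss and the error converge, and \eqref{trunc} eventually holds for any fixed $\epsilon>\tau$.

\begin{example}[Small losses]\label{ex:small}
Let $f^{nn}=f+\eta\psi(v)$ and $E^{nn}=0$, with $\eta\to0$. Choose $h$ so that $\tau\le\eta^2$, and let $\epsilon=2\eta^2$. Then $r=-\eta(v\psi+\psi')'$, $s=\tau/2-\eta\int\psi$ and $d=0$. Thus $\Lfp+\epsilon=O(\eta^2)$, while the error is a fixed positive multiple of $\eta$. Therefore the square root cannot be removed from (i), the constant in (ii) cannot depend on $T$ alone, and (ii) fails for $f\equiv0$.
\end{example}

\begin{example}[Large losses]\label{ex:large}
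Let $h=1$ and fix $\epsilon\in(\tau,1]$. For $A\to\infty$, let $E^{nn}=A$ and $f^{nn}=f+g$, where
\[
g=A^2\,\psi\Big(\sqrt A\,\Big(t-\frac T2-\frac vA\Big)\Big)\,\psi\Big(\frac{v^2}2+A(1-x)\Big).
\]
Then $(\partial_t+v\partial_x+A\partial_v)g=0$. On the support of $g$ in $[0,T]\times\overline D$ we have $|v|\le\sqrt2$, $1-x\le A^{-1}$ and $|t-T/2|\le3A^{-1/2}$. The functions $g$, $\partial_vg$ and $\partial_v^2g$ are $O(A^2)$, so they contribute $O(A^{5/2})$ to the loss through $r$ and $s$. The residual $d$ is $O(A^{3/2})$ on a time interval of length $O(A^{-1/2})$ and vanishes otherwise, so it also contributes $O(A^{5/2})$. All other contributions are $O(A^2)$.

On the other hand, $g(T/2)=A^2$ for $|v|\le\frac12$ and $1-x\le\frac1{4A}$. Hence $\|g(T/2)\|^2\ge A^3/4$, and the ratio of the squared error to $\Lfp+\epsilon$ is unbounded.
\end{example}

\section{Part II. On the error of DNN solutions to the PNP system}\label{sec:pnp}

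\subsection{The loss function for the PNP system}
Let $\rho^{nn}\in C^{1,2}([0,T]\times\overline\Omega)$, and let $E^{nn}$ and $\partial_xE^{nn}$ be continuous. In this section $\|\cdot\|$ is the norm of $L^2(\Omega)$, and
\begin{gather*}
r=\partial_t\rho^{nn}-\partial_x^2\rho^{nn}+\partial_x(\rho^{nn}E^{nn}),\qquad s=\partial_xE^{nn}-\rho^{nn}+h,\\
\ell(t)=\|r\|^2+\|s\|^2+\sum_{x=\pm1}\big(|\partial_x\rho^{nn}|^2+|E^{nn}|^2\big).
\end{gather*}
We use the loss
\[
\Lpnp=\int_0^T\ell(t)\,dt+\|(\rho^{nn}-\rho)(0)\|^2.
\]
The total loss of \cite{LJH} is larger. It also contains the squared $L^2$ norms of $\partial_ts$, $\partial_xs$, $\partial_tE^{nn}(t,\pm1)$ and the initial error of the field. The next theorem therefore holds for that loss as well.

\subsection{On the error estimate for the PNP system}

\begin{theorem}\label{thm:pnp}
Let $(\rho,E)$ solve \eqref{PNP} with $\rho\in C^{1,2}([0,T]\times\overline\Omega)$, and let $y(t)=\|(\rho^{nn}-\rho)(t)\|$. Then
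\[
\sup_{0\le t\le T}\frac{y(t)^2}{1+y(t)^2}\le C\,\Lpnp,
\]
where $C$ depends only on $T$ and $\sup_t(\|\rho\|_{H^1}+\|E\|_{H^1})$. In particular, if $\Lpnp\le1/(2C)$, then
\begin{equation}\label{pnpsmall}
\|\rho^{nn}-\rho\|^2_{L^\infty(0,T;L^2(\Omega))}\le2C\,\Lpnp.
\end{equation}
\end{theorem}

\begin{proof}
The errors $u=\rho^{nn}-\rho$ and $e=E^{nn}-E$ satisfy
\[
\partial_tu-\partial_x^2u=r-\partial_x(Eu+\rho e+ue),\qquad\partial_xe=u+s,
\]
and $|\partial_xu|,|e|\le\sqrt\ell$ at $x=\pm1$. Hence $\|e\|_{H^1}\le C(y+\sqrt\ell)$. Put $N=\|u\|_{H^1}\ge y$. On an interval, $\|w\|_{L^\infty}\le C\|w\|_{H^1}$, and therefore $\|\partial_x(wz)\|\le C\|w\|_{H^1}\|z\|_{H^1}$. Testing the first equation with $u$ gives
\begin{align*}
\tfrac12(y^2)'+N^2&=y^2+\big[u\,\partial_xu\big]_{-1}^1+\int_\Omega u\,\big(r-\partial_x(Eu+\rho e+ue)\big)\,dx\\
&\le y^2+CN\sqrt\ell+Cy\big(N+(1+N)\|e\|_{H^1}\big)\\
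&\le CN(1+y)(y+\sqrt\ell).
\end{align*}
By Young's inequality, $(y^2)'\le C(1+y^2)(y^2+\ell)$. Thus $Z=y^2/(1+y^2)$ satisfies
\[
Z'=\frac{(y^2)'}{(1+y^2)^2}\le C(Z+\ell),\qquad Z(0)\le\Lpnp.
\]
Gr\"onwall's inequality gives $Z\le C\,\Lpnp$. Finally, $Z\le\frac12$ implies $y^2\le2Z$, which is \eqref{pnpsmall}.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 5.2]{LJH} assumes that the loss is sufficiently small and ends with the inequality \eqref{pnpsmall} for the total loss. The statement printed there omits both the smallness and the square. The square is necessary: for $\rho=h=1$, $\rho^{nn}=1+\eta$ and $E^{nn}=E=0$, either loss equals $2(1+T)\eta^2$, while $y=\sqrt2\,|\eta|$. Like the proof in \cite{LJH}, Theorem \ref{thm:pnp} gives no bound on $y$ when the loss is large.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Each of the two error estimates of \cite{LJH} follows from one energy computation and the linear Gr\"onwall inequality. For the VPFP system, the weight $1+\delta xv$ absorbs the residual of the specular condition, and the choice of $\delta$ makes the estimate valid for losses of any size. For the PNP system, the $L^2$ residuals alone control the error once they are small, so the derivative penalties are not needed for convergence.

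\end{document}
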